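# A Determinant-Free Regret Proof for Safe Pricing with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—An operator who steers demand through prices must learn how users respond without overloading the network. Hutchinson, Turan and Alizadeh gave an algorithm for this task that, with high probability, is safe in every round and has $\mathcal O(\log(T)\sqrt T)$ regret. Their proof imports a self-normalized confidence bound and the elliptical potential lemma. We give a short, self-contained proof based on one integral. The key step is to integrate along lines parallel to the parameter error, which bounds the regret of a round directly. The proof uses no determinant, eigenvalue, inverse matrix or clipping. It improves the constant and removes a normalization from the original argument. We also show that the printed theorem fails in two boundary cases, and we give valid guarantees for both.**

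## I. Introduction

Power and transportation networks are often managed through prices, although the operator does not know how demand depends on them. A price that is too low can overload the network, and one that is too high wastes capacity. The Safe Price Response Algorithm of Hutchinson, Turan and Alizadeh [1] learns the dependence while respecting all capacity limits. Their main result [1, Theorem 3] bounds its regret.

Most of the work behind that theorem lies in two results quoted from [2]: a confidence bound for least squares and the elliptical potential lemma. We prove the theorem without assuming either. For one user, let $q_t$ be the quadratic part of the regularized least-squares loss after $t$ rounds, and let $Z_t=\int e^{-q_t(u)}du$. Averaging over spheres shows that $Z_t$ decays at most polynomially. This lower bound limits the estimation error, because $Z_t$ times an exponential of that error is a supermartingale. It also limits the regret, because every costly round forces $Z_t$ down.

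This paper contributes the following:

- We give a complete proof of the safety and regret guarantees for the unchanged algorithm. Beyond calculus, it uses only the inequalities of Jensen, Cauchy–Schwarz and Ville.
- We replace the factor $8\max(LS,1)^2\beta^T$ under the square root in the regret bound by $4\beta^T+L^2S^2$. Here $\beta^T$ is the squared confidence radius and $LS$ bounds each user's demand. The condition $\beta^T\ge1$, imposed in the appendix of [1], is no longer needed.
- We show that the printed theorem can fail when $\beta^T$ is small or the parameter dimension is one. Our guarantees cover these cases in corrected form.

**Related work:** We draw on (1) safe pricing, (2) confidence sequences and (3) potential arguments.

1) *Safe pricing:* The model, the algorithm and the reduction of regret to demand errors are from [1]. The follow-up [3] proves $\tilde{\mathcal O}(T^{2/3})$ regret for related mechanisms.

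2) *Confidence sequences:* Mixing likelihood ratios is a classical idea [4]. Our proof of Theorem 1 follows its use for least squares by Flynn et al. [5] and Kirschner et al. [6], which avoids the separate bias estimate of [2]. Our only change is to leave the resulting integral unevaluated. Other recent derivations use a one-step matrix inequality [7] or a regret bound for online regression [8].

3) *Potential arguments:* The standard analysis [2], [9], [10, Chs. 19–20] bounds regret by confidence widths and sums the widths using a determinant. Our potential is the classical one in another form, since $Z_t=\pi^{m/2}(\det V^t)^{-1/2}$ for the $m\times m$ design matrix $V^t$. We never use this identity, but under it our Lemmas 1 and 2 correspond to Lemmas 10 and 12 of [2]. The latter is used there for rarely switching policies. What we add is a direct proof of these two facts and a route from them to the regret that never introduces widths. Working with realized parameter errors is familiar from eluder dimension arguments [11], and charging a round to the updated design is familiar from online regression [12].

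**Paper Organization:** Section II recalls the model. Section III recalls the algorithm and proves that its confidence sets are valid. Section IV treats safety and regret, and Section V gives the two boundary examples.

**Notations:** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. Vector inequalities are entrywise. The transpose is $\top$, while superscripts $t$ and $T$ denote time.

## II. Problem Setup

A coordinator posts prices to $n$ users over $T$ rounds, subject to $p$ capacity constraints.

### A. The User Model

Given the price $\gamma_i^t$, user $i$ consumes $x_i^t$ and the coordinator observes $\bar x_i^t$, where

$$x_i^t=h_i(\gamma_i^t)^\top\theta_i^*,\qquad \bar x_i^t=x_i^t+\mu_i^t. \tag{1}$$

The parameter $\theta_i^*\in\mathbb R_+^m$ is unknown. The map $h_i:\mathbb R\to\mathbb R_+^m$ is known, continuous and non-increasing.

**Assumption 1.** *For each $i$, we have $\|\theta_i^*\|\le S$ and $\sup_\gamma\|h_i(\gamma)\|\le L$, and $h_i$ vanishes at some price.*

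**Assumption 2.** *Let $\mathcal F_i^t$ be generated by $\gamma_i^1,\dots,\gamma_i^{t+1}$ and $\mu_i^1,\dots,\mu_i^t$. For all $i$, $t$ and $\lambda\in\mathbb R$, we have $\mathbb E[e^{\lambda\mu_i^t}\mid\mathcal F_i^{t-1}]\le e^{\lambda^2\sigma^2/2}$.*

### B. The Coordinator's Objective

A consumption vector $x$ has utility $\sum_i f_i(x_i)$.

**Assumption 3.** *Each $f_i:\mathbb R\to\mathbb R$ is $M$-Lipschitz.*

The vector $x$ is *safe* in round $t$ if

$$\sum_{i=1}^n a_{ji}x_i\le c_j^t\quad\text{for all }j\in[p], \tag{2}$$

where $a_{ji},c_j^t\ge0$ are known. Let $\breve x^t$ maximize utility among the safe vectors induced by prices $\gamma_i\ge\Gamma_i$, where the $\Gamma_i$ are given price floors. The regret is

$$R_T=\sum_{t=1}^T\sum_{i=1}^n\big[f_i(\breve x_i^t)-f_i(x_i^t)\big]. \tag{3}$$

## III. Safe Price Response Algorithm

The algorithm keeps a confidence set for each user. When the user is fixed, we drop the index $i$ and write $\phi_t=h_i(\gamma_i^t)$. For $\nu>0$, define

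$$\ell_t(\theta)=\nu\|\theta\|^2+\sum_{s=1}^t(\bar x^s-\phi_s^\top\theta)^2,\qquad q_t(u)=\nu\|u\|^2+\sum_{s=1}^t(\phi_s^\top u)^2. \tag{4}$$

The estimator $\hat\theta^t$ of [1] is the minimizer of $\ell_t$, and the norm $\|\cdot\|_{V^t}$ of [1] is $\sqrt{q_t}$. Since $q_t$ is the quadratic part of $\ell_t$,

$$\ell_t(\theta)=\ell_t(\hat\theta^t)+q_t(\theta-\hat\theta^t). \tag{5}$$

For $\delta\in(0,1)$, the radius and the confidence sets are

$$\sqrt{\beta^t}=\sigma\sqrt{m\log\Big(\frac n\delta\Big(1+\frac{tL^2}{\nu}\Big)\Big)}+\sqrt\nu S, \tag{6}$$

$$C^t=\{\theta:\ q_t(\theta-\hat\theta^t)\le\beta^t,\ \|\theta\|\le S,\ \theta\ge\mathbf 0\},\quad t\ge1. \tag{7}$$

The initial set is $C^0=\{\theta:\|\theta\|\le S\}$. Its points also satisfy $q_0(\theta-\hat\theta^0)\le\beta^0$, because $\hat\theta^0=\mathbf 0$.

Our analysis uses the two quantities

$$Z_t=\int_{\mathbb R^m}e^{-q_t(u)}\,du,\qquad g_t=m\log\Big(1+\frac{tL^2}{m\nu}\Big). \tag{8}$$

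**Lemma 1.** *Under Assumption 1, $Z_t\ge e^{-g_t/2}Z_0$.*

*Proof:* On a sphere centered at the origin, $(\phi_s^\top u)^2$ has average $\|\phi_s\|^2\|u\|^2/m$ by symmetry. Jensen's inequality on each sphere, followed by a rescaling of $u$, gives

$$Z_t\ge\int e^{-(\nu+tL^2/m)\|u\|^2}du=\Big(1+\frac{tL^2}{m\nu}\Big)^{-m/2}Z_0.\qquad∎$$

We next use Ville's inequality [10, Theorem 3.9]: a non-negative supermartingale with constant initial value $W_0>0$ ever reaches $W_0/\varepsilon$ with probability at most $\varepsilon$.

**Theorem 1.** *Under Assumptions 1 and 2, the event*

$$\mathcal E=\{\theta_i^*\in C_i^t\text{ for all }i\in[n]\text{ and }t\ge0\}$$

*has probability at least $1-n(\delta/n)^{m/2}$. For $m\ge2$, this is at least $1-\delta$.*

*Proof:* Fix a user and let $Q_t=q_t(\theta^*-\hat\theta^t)$. We must show that $Q_t\le\beta^t$. If $\sigma=0$, the noise vanishes and (5) gives $Q_t\le\ell_t(\theta^*)\le\nu S^2=\beta^t$. Otherwise, (5) and the substitution $\theta=\hat\theta^t+\sqrt2\sigma u$ give

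$$W_t:=\int\exp\Big(\frac{\ell_t(\theta^*)-\ell_t(\theta)}{2\sigma^2}\Big)d\theta=(2\sigma^2)^{m/2}\,e^{Q_t/(2\sigma^2)}Z_t. \tag{9}$$

Round $t$ multiplies the integrand by $e^{\lambda\mu^t-\lambda^2\sigma^2/2}$, where $\lambda=\phi_t^\top(\theta-\theta^*)/\sigma^2$ is $\mathcal F^{t-1}$-measurable. This factor has conditional mean at most one, so $W_t$ is a supermartingale by Tonelli's theorem.

By Ville's inequality, $W_t\le(n/\delta)^{m/2}W_0$ for all $t$, except with probability at most $(\delta/n)^{m/2}$. Taking logarithms and using $Q_0\le\nu S^2$ and Lemma 1, we obtain

$$Q_t\le\nu S^2+\sigma^2g_t+\sigma^2m\log(n/\delta)\le\beta^t.$$

A union bound over the users finishes the proof. ∎

To set prices, the algorithm uses the largest plausible demand $U_i^t(\gamma)=\max_{\theta\in C_i^{t-1}}h_i(\gamma)^\top\theta$.

---

**Algorithm 1** (Safe Price Response [1]). In each round $t$:

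1. Choose a target
$$\tilde x^t\in\arg\max\Big\{\sum_i f_i(x_i):\ x\text{ satisfies (2)},\ 0\le x_i\le U_i^t(\Gamma_i)\ \forall i\Big\}. \tag{10}$$
2. Post prices satisfying
$$U_i^t(\gamma_i^t)=\tilde x_i^t\quad\text{for all }i. \tag{11}$$
3. Observe $\bar x^t$ and update the sets (7).

---

Ties are broken by any measurable rule. If a confidence set is empty, which never happens on $\mathcal E$, we let the algorithm post prices at which demand vanishes.

**Proposition 1.** *Under Assumptions 1 and 3, if all $C_i^{t-1}$ are nonempty, then (10) and (11) have solutions.*

*Proof:* Problem (10) maximizes a continuous function over a compact set containing $\mathbf 0$. The function $U_i^t$ is continuous, since $|U_i^t(\gamma)-U_i^t(\gamma')|\le S\|h_i(\gamma)-h_i(\gamma')\|$. It takes the values $0$ and $U_i^t(\Gamma_i)$, so it takes the intermediate value $\tilde x_i^t$. ∎

## IV. Safety and Regret Analysis

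Both guarantees are deterministic consequences of the event $\mathcal E$.

**Theorem 2.** *Under Assumptions 1–3, on $\mathcal E$, the vector $x^t$ is safe in every round.*

*Proof:* Since $\theta_i^*\in C_i^{t-1}$, equation (11) gives

$$0\le x_i^t\le U_i^t(\gamma_i^t)=\tilde x_i^t\le LS. \tag{12}$$

The target $\tilde x^t$ satisfies (2) and all $a_{ji}\ge0$, so $x^t$ satisfies (2). ∎

**Theorem 3.** *Under Assumptions 1–3, on $\mathcal E$, every horizon $T$ satisfies*

$$R_T\le nM\sqrt{\big(4\beta^T+L^2S^2\big)\,Tm\log\Big(1+\frac{TL^2}{m\nu}\Big)}. \tag{13}$$

*In particular, if $m\ge2$ and $\beta^T\ge1/4$, then with probability at least $1-\delta$,*

$$R_T\le nM\max(LS,1)\sqrt{8Tm\log\Big(1+\frac{TL^2}{m\nu}\Big)}\left(\sigma\sqrt{m\log\Big(\frac n\delta\Big(1+\frac{TL^2}{\nu}\Big)\Big)}+\sqrt\nu S\right). \tag{14}$$

*Proof outline:* By optimism, the regret is at most $M$ times the total shortfall of demand from its target. A shortfall $r$ multiplies the user's $Z_t^2$ by at most $\exp(-r^2/(4\beta^T+L^2S^2))$. Lemma 1 therefore bounds the sum of squared shortfalls. Appendix A gives the full proof.

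Inequality (14) is the bound of [1, Theorem 3]. Its proof there assumes $\beta^T\ge1$, and under that assumption (13) improves the constant $8$ to $5$. That proof also implicitly needs $m\ge2$, because the simplified radius quoted from [2] replaces $2\log(n/\delta)$ by $m\log(n/\delta)$. For $m=1$, running the algorithm with $\delta^2/n$ in place of $\delta$ restores the probability $1-\delta$, by Theorem 1.

The shortest earlier route we know combines the confidence argument of [5], [6] with the potential argument of [2], [10]. The table compares its steps with ours.

| Step | Earlier route | This proof |
|---|---|---|
| Confidence sets | Mixture integral evaluated as a determinant | Same integral, left unevaluated |
| Range of the potential | Eigenvalues and the determinant–trace inequality | Averaging over spheres |
| From errors to widths | Cauchy–Schwarz in the inverse-matrix norm | Not needed |
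| Progress in one round | Matrix determinant lemma | Completing a square in one variable |
| Large widths | Clipping and $\min(1,w)\le2\log(1+w)$ | Not needed |

## V. Boundary Examples

We show that (14) needs both a lower bound on $\beta^T$ and the condition $m\ge2$. In both examples, $n=p=1$, $a_{11}=L=S=M=1$ and $\Gamma_1=0$. The feature map is $h_1(\gamma)=\rho(\gamma)e_1$, where $e_1$ is the first coordinate vector and $\rho(\gamma)=\min(1,\max(0,1-\gamma))$. Thus $U^1=\rho$.

**Example 1 (small radius).** Take $m=2$, $T=1$, $c^1=\delta=1/2$, $\theta^*=e_1/2$, $f(x)=x$ and $\sigma=\sqrt\nu$. The algorithm chooses $\rho(\gamma^1)=\tilde x^1=1/2$, so $x^1=1/4$. Since $\breve x^1=1/2$, we have $R_1=1/4$ surely. The right side of (14), however, tends to zero as $\nu\to0$.

**Example 2 (dimension one).** Take $m=1$, $c^t=\theta^*=\sigma=1$, $\nu=1/2$, $f(x)=|x-1/3|$ and independent standard normal noise. Let $\delta=e^{-k^2}$ and $T=k^3$ for a large integer $k$. Then $\sqrt{\beta^t}=k+\sqrt{1/2}+o(1)$ uniformly over $t\le T$.

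The first round has $\phi_1=1$, so $\hat\theta^1=\frac23(1+\mu^1)$. Put $b_t=\hat\theta^1+\sqrt{2\beta^t/3}$. The event $b_1\in[1/6,1/2]$ places $\mu^1$ in an interval of length $1/2$ centered at $-\sqrt{3/2}\,k+O(1)$. Its probability is $e^{-3k^2/4+O(k)}$, which exceeds $\delta$ for large $k$.

On this event, $0<b_t<2/3$ for all $t\in[T]$, so $0$ is the unique maximizer of $f$ on $[0,b_t]$. By induction, every round $t\ge2$ has $\max C^{t-1}=b_{t-1}$, $\tilde x^t=0$ and $\phi_t=0$, which leaves $q_t$ and $\hat\theta^t$ unchanged. Since $\breve x^t=1$, we get $R_T=(k^3-1)/3$. The right side of (14) is only $O(k^{5/2}\sqrt{\log k})$.

## VI. Conclusion

The safety and regret guarantees of the Safe Price Response Algorithm both follow from a lower bound on one integral. Translating that integral gives the confidence sets, and slicing it along the parameter error gives the regret bound. The resulting proof needs no confidence widths or matrix identities, and it sharpens the bound of [1].

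## Appendix

### A. Proof of Theorem 3

We first show that growth of $q_t$ in any one direction forces $Z_t$ down.

**Lemma 2.** *For every $d\ne\mathbf 0$, we have $q_t(d)Z_t^2\le q_{t-1}(d)Z_{t-1}^2$.*

*Proof:* By homogeneity, assume $\|d\|=1$. For fixed $v$, the map $s\mapsto q_t(v+sd)$ is a parabola with leading coefficient $q_t(d)$. Completing the square gives

$$\sqrt{q_t(d)}\int_{\mathbb R}e^{-q_t(v+sd)}ds=\sqrt\pi\,e^{-\min_s q_t(v+sd)}.$$

The right side is non-increasing in $t$, because $q_t\ge q_{t-1}$. Integrating over $v\perp d$ shows that $\sqrt{q_t(d)}\,Z_t$ is non-increasing in $t$. ∎

Now work on $\mathcal E$, and put $r_i^t=\tilde x_i^t-x_i^t$ and $B=4\beta^T+L^2S^2$. By (12), $0\le r_i^t\le LS$.

Fix a user and a round $t\le T$. Let $\tilde\theta\in C^{t-1}$ attain the maximum defining $U^t(\gamma^t)$, and let $d=\tilde\theta-\theta^*$. Then $r^t=\phi_t^\top d$ by (11). Both $\tilde\theta$ and $\theta^*$ lie in $C^{t-1}$, so the triangle inequality gives $q_{t-1}(d)\le4\beta^{t-1}\le4\beta^T$. Hence

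$$q_t(d)=q_{t-1}(d)+(r^t)^2\le B.$$

If $d\ne\mathbf 0$, Lemma 2 yields

$$\frac{Z_t^2}{Z_{t-1}^2}\le\frac{q_{t-1}(d)}{q_t(d)}=1-\frac{(r^t)^2}{q_t(d)}\le e^{-(r^t)^2/B}. \tag{15}$$

If $d=\mathbf 0$, the outer inequality still holds, since $r^t=0$ and $Z_t\le Z_{t-1}$. Multiplying over $t$ and applying Lemma 1 gives

$$\sum_{t=1}^T(r^t)^2\le2B\log\frac{Z_0}{Z_T}\le Bg_T. \tag{16}$$

Finally, $\breve x^t$ is feasible in (10). Indeed, it is safe, and monotonicity of $h_i$ with $\theta_i^*\ge\mathbf 0$ gives $0\le\breve x_i^t\le h_i(\Gamma_i)^\top\theta_i^*\le U_i^t(\Gamma_i)$. The optimality of $\tilde x^t$, Assumption 3, Cauchy–Schwarz and (16) now give

$$R_T\le\sum_{i=1}^n\sum_{t=1}^T\big[f_i(\tilde x_i^t)-f_i(x_i^t)\big]\le M\sum_{i=1}^n\sum_{t=1}^T r_i^t\le nM\sqrt{TBg_T},$$

which is (13). If $\beta^T\ge1/4$, each of the two terms of $B$ is at most $4\beta^T\max(LS,1)^2$. Together with Theorem 1, this gives (14). ∎
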